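# Optimal Density Estimation for Collet–Eckmann Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of estimating the invariant density of an unknown unimodal map of class $C^r$, $r>2$, from $n$ steps of one orbit. Such densities are unbounded, typically have infinitely many poles, and depend discontinuously on the map. We prove three results. First, near every mixing Collet–Eckmann map, the minimax risk under $L_1$-norm is of exact order $n^{-r/2}\log n$. No recurrence condition is imposed on the critical orbit. The rate is attained by interpolating the map and iterating the interpolant a logarithmic number of times. Second, the exponent $r/2$ remains optimal for the mean of any one nondegenerate Lipschitz observable. Third, under uniform Collet–Eckmann constants, the modulus of continuity of the invariant density as a function of the map is exactly $\varepsilon^{1/2}\log(1/\varepsilon)$. By comparison, the kernel density estimator has error at least of order $n^{-1/2}$ for every bandwidth.

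**Keywords:** density estimation, dynamical system, logistic map, Collet–Eckmann condition, minimax rates, statistical stability

## 1. Introduction

The long-run behavior of a chaotic system is described by its invariant density. When the system is unknown, this density has to be inferred from observations
$$x_i=T^i(x_0),\qquad i=0,\dots,n, \tag{1}$$
where $x_0$ is drawn from the invariant density $f_T$ of the map $T$. The standard tool is the kernel density estimator
$$f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{|x-x_i|}{h}\Big). \tag{2}$$
Estimators of this kind have been analyzed for dynamical systems by Bosq and Guégan (1995), Prieur (2001), Maume-Deschamps (2006), Ragache and Wintenberger (2006), and Dedecker and Merlevède (2016). Our starting point is the work of Hang, Steinwart, Feng and Suykens (2016). They show that geometric decay of correlations makes (2) universally consistent in $L_1$. For Hölder densities they recover, up to logarithms, the rates known for independent data.

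The first example in that work, and one of its two test cases, is the logistic map. Its density is not Hölder continuous. A chaotic map with a quadratic critical point has an inverse square root pole at each point of the forward critical orbit (Hall and Wolff, 1995; Ruelle, 2009). Moreover, rates for independent data say nothing about optimality in model (1), because each pair $(x_i,x_{i+1})$ is an exact point on the graph of $T$. We therefore ask how accurately the density of a logistic-type map can be estimated by any method.

It is tempting to estimate $T$ and report the invariant density of the estimate. For maps with a critical point this can fail completely. Maps with a periodic attractor are dense (Kozlovski, 2003), and the invariant measure varies discontinuously with the map (Thunberg, 2001). The same instability obstructs lower bounds, since a perturbation that is invisible in the data will usually leave the model.

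In this study we overcome both difficulties for maps satisfying the condition of Collet and Eckmann (1983). This condition holds for almost every logistic map without a periodic attractor (Avila and Moreira, 2005). We show that the local minimax rate under $L_1$-norm is
$$n^{-r/2}\log n$$
at every mixing Collet–Eckmann map. The upper bound rests on an oracle inequality that needs no dynamical assumption on the estimated map. For the lower bound we construct many invisible perturbations with uniform Collet–Eckmann constants and compute their effect on the density. The same arguments give the optimal exponent for means of observables and the sharp modulus of statistical stability.

Section 2 introduces the model and the estimator. Section 3 states the main results and compares them with the literature. Section 4 discusses bandwidth selection. The proofs of Section 3 are collected in Section 5, and Section 6 concludes.

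## 2. Preliminaries

### 2.1 Notations

Fix $r>2$ and put $q=\lceil r\rceil-1$. A function is of class $C^r$ if its $q$-th derivative is Hölder continuous with exponent $r-q$. We identify densities with measures, so that $\|\cdot\|_1$ also denotes the total variation norm. The image of a measure $u$ under a map $F$ is $F_*u$, and $L=T_*$ is the transfer operator of $T$. We write $\operatorname{Var}$ for the variation of a function on $\mathbb R$.

The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line. These constants, and those implied by $\lesssim$ and $\asymp$, are uniform in $n$ and over the class of maps considered.

### 2.2 Unimodal Maps and the Collet–Eckmann Condition

We call a $C^r$ map $T:[0,1]\to[0,1]$ *unimodal* if the following hold. It has exactly one critical point $c$, and $T''(c)<0$. With $c_k=T^k(c)$, we have $c_2<c<c_1$, and the *core* $I_T=[c_2,c_1]$ is invariant. For $k\ge1$ put
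$$D_k=|(T^{k-1})'(c_1)|,\qquad d_k=|c_k-c|.$$
We say that $T$ satisfies $\mathrm{CE}(b,\lambda)$, where $b>0$ and $\lambda>1$, if $D_k\ge b\lambda^k$ for all $k\ge1$.

**Assumption A.** The unimodal map $T_0$ satisfies $T_0(0)=T_0(1)=0$, and:

1. it satisfies $\mathrm{CE}(b_*,\lambda_*)$ for some $b_*>0$ and $\lambda_*>1$;
2. all its periodic orbits are hyperbolic repelling, and $|(T_0^m)'(z)|\ge b_*\lambda_*^m$ whenever $T_0^mz=c$;
3. every nondegenerate subinterval of the core is mapped onto the core by some iterate.

The two growth conditions are those of Collet and Eckmann (1983), and Condition 3 is the mixing assumption. For maps with negative Schwarzian derivative, Condition 2 follows from Condition 1 (Nowicki and Sands, 1998). Condition 3 then holds if the map is not renormalizable (de Melo and van Strien, 1993).

**Example (Logistic Map).** The map $ax(1-x)$ satisfies Assumption A for $a=4$. It also does so for almost every $a$ at which it is nonrenormalizable and has no periodic attractor.

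Our model is
$$\mathcal T=\mathcal T(b,\lambda,\delta)=\{T\text{ unimodal}:\ \|T-T_0\|_{C^r}\le\delta,\ T\text{ satisfies }\mathrm{CE}(b,\lambda)\}.$$
Throughout, $T_0$ satisfies Assumption A, and $0<\delta\le\delta_0$ with $\delta_0=\delta_0(T_0,b,\lambda)$ sufficiently small.

### 2.3 The Estimator

Sort $x_0,\dots,x_{n-1}$ into nodes $z_1<\dots<z_n$. The value of $T$ is known at each node. On $[z_i,z_{i+1}]$, let $\widehat T$ be the polynomial of degree at most $q$ that interpolates $T$ at $q+1$ consecutive nodes including $z_i$ and $z_{i+1}$. Extend the two outer pieces to $\mathbb R$.

Let $g$ be the symmetric triangular density on $[z_1,z_n]$. For an integer $J\ge1$, define
$$\widehat f_J=\text{the absolutely continuous part of }\widehat T^{\,J}_*\,g .$$
The estimator uses only the data, $q$ and $J$.

## 3. Convergence Analysis

The error splits as
$$\|\widehat f_J-f_T\|_1\le\|L^Jg-f_T\|_1+\|\widehat T^{\,J}_*g-L^Jg\|_1. \tag{3}$$
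The first term comes from stopping after $J$ steps and has a deterministic bound. The second comes from not knowing the map.

### 3.1 Bounding the Deterministic Error Term

**Theorem 1.** *Every $T\in\mathcal T$ has a unique invariant probability density $f_T$ on $I_T$, and $f_T\gtrsim1$ there. There is $\theta<1$, independent of $T$, such that*
$$\Big\|L^jg-f_T\int g\Big\|_1\lesssim\theta^j\operatorname{Lip}(g)$$
*for all $j\ge0$ and all Lipschitz functions $g$ on $\mathbb R$ that vanish outside $I_T$.*

We write $\mu_T$ for the measure with density $f_T$, and $\mathbb E_T$ for expectation in model (1).

### 3.2 Bounding the Stochastic Error Term

Let $S:\mathbb R\to\mathbb R$ be measurable, and suppose that $S-T$ has Lipschitz constant $\varepsilon$ on $I_T$. Put
$$\mathfrak d(S,T)=\sum_{k\ge0}\Big(\frac{|S(c_k)-T(c_k)|}{D_{k+1}}\Big)^{1/2}+\varepsilon\log(2+1/\varepsilon),$$
where $c_0=c$, and $c_k$ and $D_k$ belong to $T$.

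**Theorem 2 (Oracle Inequality).** *Let $T\in\mathcal T$, and let $g$ be a Lipschitz probability density that vanishes outside $I_T$. For every $S$ as above and every $J\ge1$,*
$$\|S^J_*g-L^Jg\|_1\lesssim J\operatorname{Lip}(g)\,\mathfrak d(S,T).$$

The map $S$ may have a periodic attractor, and it need not be smooth or unimodal. Only its errors on the critical orbit enter through a square root.

**Proposition 3.** *There is an event $\mathcal G$ of probability $1-O(n^{-r})$ on which $z_n-z_1\gtrsim1$, and such that $\mathbb E_T[\mathfrak d(\widehat T,T)\mathbf 1_{\mathcal G}]\lesssim n^{-r/2}$.*

### 3.3 Minimax Rates under $L_1$-Norm

**Theorem 4.** *For all $b>0$, $\lambda>1$ and $J\ge1$,*
$$\sup_{T\in\mathcal T}\mathbb E_T\|\widehat f_J-f_T\|_1\lesssim Jn^{-r/2}+\theta^J. \tag{4}$$
*There are $b_0>0$ and $\lambda_0>1$, depending only on $T_0$, such that for $b\le b_0$, $\lambda\le\lambda_0$ and all large $n$,*
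$$\inf_{\widetilde f}\ \sup_{T\in\mathcal T}\mathbb E_T\|\widetilde f-f_T\|_1\asymp n^{-r/2}\log n .$$
*The infimum is over all estimators based on $x_0,\dots,x_n$.*

### 3.4 Minimax Rates for Observables

We call a Lipschitz function $\varphi$ *nondegenerate* if its average over some periodic orbit of $T_0$ differs from $\int\varphi\,d\mu_{T_0}$. The periodic orbit must lie in the core and be disjoint from the critical orbit. The last requirement excludes at most one periodic orbit.

**Theorem 5.** *Let $b\le b_0$ and $\lambda\le\lambda_0$, and let $\varphi$ be nondegenerate. For all large $n$,*
$$\frac{n^{-r/2}}{(\log n)^{C}}\lesssim\inf_{\widetilde m}\ \sup_{T\in\mathcal T}\mathbb E_T\Big|\widetilde m-\int\varphi\,d\mu_T\Big|\lesssim n^{-r/2}\log n .$$

Thus one mean is as hard to estimate as the whole density, up to logarithms.

### 3.5 Results on Statistical Stability

**Theorem 6.** *Let $\varepsilon>0$ be small.*

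1. *If $S,T\in\mathcal T$ and $\|S-T\|_\infty\le\varepsilon$, then $\|f_S-f_T\|_1\lesssim\varepsilon^{1/2}\log(1/\varepsilon)$.*

*Suppose in addition that $b\le b_0$ and $\lambda\le\lambda_0$.*

2. *There is $S\in\mathcal T$ with $\|S-T_0\|_\infty\le\varepsilon$ and $\|f_S-f_{T_0}\|_1\gtrsim\varepsilon^{1/2}\log(1/\varepsilon)$.*
3. *If $\varphi$ is nondegenerate, then $S\mapsto\int\varphi\,d\mu_S$ on $\mathcal T$ is not Hölder continuous at $T_0$ with any exponent above $1/2$, even with respect to the $C^r$-norm.*

### 3.6 Comments and Discussions

The rate can be understood as follows. The orbit leaves a gap of length about $1/n$ around $c$, so the critical value is uncertain by $\Delta\approx n^{-r}$. The pole at $c_k$ has weight $D_k^{-1/2}$, and its position is uncertain by $D_k\Delta$. Each pole therefore contributes $\sqrt\Delta$ to the error. This continues until $D_k\Delta$ is of order one, which takes about $\log n$ steps.

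The optimal choice $J=\lceil C\log n\rceil$ depends on the class. The choice $J=\lceil\log^2n\rceil$ does not. By (4), it gives a single estimator with risk $O(n^{-r/2}\log^2n)$ at every map satisfying Assumption A.

The smoothing estimators cited in the introduction have rates slower than $n^{-1/2}$, but they also apply to noisy data and to general mixing processes. Our estimator relies on exact observations. Data-driven approximation of transfer operators is analyzed by Wormell (2023) for analytic expanding maps. That paper names the singular densities of logistic maps as lying outside its methods. We know of no earlier minimax rate for model (1) in the presence of a critical point.

The closest earlier work to Theorem 6 is by Baladi, Benedicks and Schnellmann (2015), who study transversal one-parameter families. Under a polynomial recurrence condition, they bound the change in the mean of a $\frac12$-Hölder observable by $\varepsilon^{1/2}|\log\varepsilon|^\Gamma$ with $\Gamma>4$. They also prove a lower bound $\varepsilon^{1/2}$ for a suitable observable when the critical point is preperiodic. Theorem 6 holds in total variation, identifies the power of the logarithm, and needs no recurrence condition. Its lower bounds hold at every $T_0$ and for every nondegenerate observable, although our perturbations do not lie in a prescribed one-parameter family. For earlier stability results see Rychlik and Sorets (1992) and Freitas and Todd (2009).

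Several ingredients of the proofs are classical.

- Exponential mixing for a single map is due to Keller and Nowicki (1992) and Young (1992). We prove Theorem 1 because we need uniform constants and the decomposition (10) below.
- Binding to the critical orbit comes from Benedicks and Carleson (1985), and Lemma 8 is a standard estimate in the form used by Tsujii (1993).
- Our renewal scheme adapts the towers of Baladi and Viana (1996) and the smooth cutoffs of Baladi and Smania (2012).
- Balancing a one-step error against a mixing rate goes back to Keller (1982).
- Half-derivatives were brought to the response of unimodal maps by Baladi and Smania (2021).

## 4. Bandwidth Selection

Hang et al. (2016) compare several bandwidth selectors on the logistic map. The next result shows that no selector can bring (2) close to the optimal rate, which is faster than $1/n$.

**Proposition 7.** *Let $K:[0,\infty)\to[0,\infty)$ be bounded and nonincreasing, with $\int K(|u|)\,du=1$. For every $T\in\mathcal T$ and all points $x_1,\dots,x_n\in I_T$,*
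$$\inf_{h>0}\|f_{n,h}-f_T\|_1\gtrsim n^{-1/2}.$$

*Proof.* We use the estimates (11) and (14) of Section 5. By (14), the densities $f_T$ are uniformly integrable. The estimator puts mass at least $3/4$ on a set of length $Cnh$. Hence its error is bounded below if $h\le\gamma/n$.

Let $h>\gamma/n$. Choose $a>0$ with $K(3a)>0$, and put $s=\min(ah,s_0)$ with $s_0$ a small constant. Set
$$A_-=[c_1-2s,c_1-s],\qquad A=[c_1-s,c_1],\qquad A_+=[c_1,c_1+s].$$
A kernel centered to the left of $c_1-2s$ gives $A$ no more mass than $A_-$. A kernel centered in $[c_1-2s,c_1]$ gives $A$ at most $K(0)/K(3a)$ times the mass of $A_+$. Thus
$$\int_Af_{n,h}\le\int_{A_-}f_{n,h}+C\int_{A_+}f_{n,h}.$$
By (11) and invariance, $\mu_T[c_1-s,c_1]=a_T\sqrt s\,(1+o(1))$ as $s\to0$, with $a_T\asymp1$. Therefore $\mu_T(A)-\mu_T(A_-)\gtrsim\sqrt s$, while $\mu_T(A_+)=0$. The error is at least of order $\sqrt s\gtrsim n^{-1/2}$. ∎

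## 5. Proofs of Section 3

### 5.1 Distortion and Expansion

For $T\in\mathcal T$ we have $|T'(x)|\asymp|x-c|$ and $c_1-Tx\asymp|x-c|^2$. Consequently
$$d_k\asymp D_{k+1}/D_k,\qquad D_k\le C^k,\qquad d_k\ge C^{-k}. \tag{5}$$
Define
$$A_m(x)=\sum_{k<m}\frac{|(T^k)'(x)|}{|T^kx-c|}.$$
The chain rule gives $|(T^m)''|\lesssim|(T^m)'|A_m$.

**Lemma 8.** *If $\xi=|y-x|A_m(x)$ is smaller than a fixed constant, then*
$$\frac{(T^k)'(y)}{(T^k)'(x)}=1+O(\xi)\quad(k\le m),\qquad\sum_{k<m}\frac{|T^ky-T^kx|}{|T^kx-c|}\le2\xi .$$

*Proof.* If $|y'-x'|\le|x'-c|/2$, then $|\log(T'(y')/T'(x'))|\lesssim|y'-x'|/|x'-c|$. Suppose that the derivative ratios are at most $2$ on $[x,y]$ up to time $k$. Then $|T^iy-T^ix|\le2|(T^i)'(x)||y-x|$ for $i\le k$. Summing the logarithms gives the assertion at time $k+1$. ∎

Put $\eta=\frac14\log\lambda$. For $G\ge1$ and a small $\delta_G>0$, define
$$\rho_k=G\min_{1\le i\le k}\frac{e^{\eta i}}{D_i},\qquad U_k=\{x:|x-c|\le\min(\delta_G,2\rho_k)\}.$$
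Then $\rho_1\ge1$ and $\rho_k\downarrow0$. By (5), $|U_k|\lesssim Gd_k\lambda^{-k/2}$.

**Lemma 9.** *One can choose $\delta_G$, uniformly in $T$, so that the following hold with constants independent of $G$.*

1. *For $x\in U_k$ and $1\le j\le k+1$,*
$$|(T^j)'(x)|\asymp D_j|x-c|,\qquad A_j(x)\lesssim|x-c|^{-1},\qquad|(T^j)''(x)|\lesssim D_j.$$
*Also $|T^kx-c_k|\le d_k/2$.*
2. *If $\rho_p<\rho_{p-1}$, then $\rho_{p-1}\asymp\rho_p\ge C^{-p}$, and $|(T^p)'|\asymp Ge^{\eta p}$ on $U_{p-1}\cap\{|x-c|\ge\rho_p\}$.*

*Proof.* For $x\in U_k$, (5) gives
$$|Tx-c_1|A_k(c_1)\lesssim\sum_{i\le k}\frac{|x-c|^2D_i^2}{D_{i+1}}\lesssim\sum_{i\ge1}\min\big(\delta_G^2C^i,\,G^2\lambda^{-i/2}\big). \tag{6}$$
The right side tends to zero with $\delta_G$. Lemma 8 at the point $c_1$ now gives the first derivative estimate and the bound on $|T^kx-c_k|$. It also gives
$$A_j(x)\lesssim|x-c|^{-1}+|x-c|A_k(c_1)\lesssim|x-c|^{-1},$$
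and hence the second derivative estimate.

In Part 2 we have $\rho_p=Ge^{\eta p}/D_p$ and $D_p\le CD_{p-1}$. The claims follow from Part 1. ∎

**Lemma 10.** *If the $T_0$-orbit of $x\in I_{T_0}$ does not contain $c$, then $\sup_m|(T_0^m)'(x)|=\infty$.*

*Proof.* Write $T=T_0$ and $x_i=T^ix$. A compact invariant set of a $C^2$ interval map is uniformly expanding if it contains no critical point and all its periodic points are hyperbolic repelling (Mañé, 1985). This settles the case in which the orbit stays away from $c$.

Otherwise there are arbitrarily large $m$ for which $d=|x_m-c|$ is arbitrarily small and $d\le|x_i-c|$ for all $i<m$. We construct intervals $H_j$, $0\le j\le m$, with endpoints $x_{m-j}$ and $z_j\in T^{-j}(c)$. The map $T^j$ will send $H_j$ diffeomorphically onto $H_0=[x_m,c]$ with distortion at most $2$. Assumption A then gives $|(T^m)'(x)|\ge b_*\lambda_*^m/2$, which proves the lemma.

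Suppose that $H_0,\dots,H_{j-1}$ have been constructed. If $c_1\in H_{j-1}$, then $d_j\le d$, and
$$d^2\le|x_{m-j}-c|^2\lesssim|H_{j-1}|\lesssim d/D_j\lesssim d^2/D_{j+1}.$$
This is impossible for small $d$, because $d_j\le d$ forces $j$ to be large. Hence $H_{j-1}\subset[0,c_1)$, and it has a diffeomorphic pullback $H_j$ with endpoint $x_{m-j}$.

Since $|H_{j-1}|\gtrsim|H_j||T'(z_j)|$, we get $|H_j|\lesssim d/|(T^j)'(z_j)|\lesssim d\lambda_*^{-j}$. Therefore
$$\sum_{i=1}^j\frac{|H_i|}{|x_{m-i}-c|}\lesssim\sum_{i=1}^j\lambda_*^{-i}\frac d{|x_{m-i}-c|}.$$
Each quotient on the right is at most one. For fixed $i$ it tends to zero with $d$, because $c_i\ne c$. So the sum is small, and the distortion on $H_j$ is at most $2$. ∎

Fix a large constant $C_0$. We cover $I_{T_0}$ by finitely many relatively open intervals $V\subset[0,1]$, each with a time $m=m_V$ and of one of two types.

- **Type I:** $m\ge1$ and $|(T^m)'|>4$ on $\overline V$.
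- **Type II:** $m\ge0$, $|(T^m)'|>\kappa$ on $\overline V$, and $T^m\overline V\subset\{|x-c|<\delta_G\}$. Here $0<\kappa=\kappa_V\le1$ and $G=G_V=C_0\kappa^{-2}$.

Such a cover exists for $T=T_0$ by compactness. Indeed, Lemma 10 gives a neighborhood of Type I at each point that is not a preimage of $c$. At a preimage of order $m$, the derivative of $T_0^m$ is nonzero because $c$ is not periodic. There we choose $\kappa$, then $G$, and then $V$.

For small $\delta_0$, the same intervals cover $I_T$ and have the same properties for every $T\in\mathcal T$. We fix a smooth partition of unity $(\zeta_V)$ subordinate to the cover.

### 5.2 Uniform Mixing and the Shape of the Density

*Proof of Theorem 1.* Let $\alpha>1$ be close to one. For $v\in W^{1,\alpha}(\mathbb R)$ vanishing outside $I_T$, put $\|v\|_*=\|v'\|_\alpha$. Then $\|v\|_1\le\|v\|_\infty\le\|v\|_*$. If $F$ is a diffeomorphism with $|F'|\ge\Lambda$ on an interval carrying $u$, a change of variables gives
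$$\|F_*u\|_*\le\Lambda^{-2+1/\alpha}\big(\|u'\|_\alpha+\|uF''/F'\|_\alpha\big). \tag{7}$$

*Step 1: a renewal scheme.* Let $\chi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$. For $V$ of Type II put
$$\chi_k(x)=\chi\big((x-c)/\rho_k\big),\qquad\omega_p=\chi_{p-1}-\chi_p\quad(p\ge2),$$
where $\rho_k$ is formed with $G_V$. Then $\chi_1=1$ on $[0,1]$, and $\sum_p\omega_p=1$ away from $c$.

We split $v$ into pieces and assign a return time to each.

- For $V$ of Type I, the piece $L^m(\zeta_Vv)$ returns at time $m$.
- For $V$ of Type II, put $u=L^m(\zeta_Vv)$. The piece $L^p(\omega_pu)$ returns at time $m+p$.

Let $R_jv$ be the sum of the pieces that return at time $j$. Let $Q_kv$ be the part of $L^kv$ that has not returned by time $k$. It consists of $L^k(\zeta_Vv)$ for Type I with $k<m$ and for Type II with $k\le m$, together with $L^{k-m}(\chi_{k-m}u)$ for Type II with $k>m$. These operators are positive, and
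$$L^k=Q_k+\sum_{j\le k}L^{k-j}R_j,\qquad\sum_j\int R_jv=\int v .$$

For Type II, (7) and Lemma 9 give, when $\alpha$ is close to one,
$$\sum_pe^{\eta p/4}\|L^p(\omega_pu)\|_*\lesssim G^{-1}\sum_pe^{-3\eta p/4}\big(\|u\|_*+C^{p(1-1/\alpha)}\|u\|_\infty\big)\lesssim G^{-1}\|u\|_* .$$
Also $\|u\|_*\le\kappa^{-2}\|\zeta_Vv'\|_\alpha+C\|v\|_\infty$. If $C_0$ is large, the sum is therefore at most $\frac14\|\zeta_Vv'\|_\alpha+C\|v\|_\infty$. By (7), the same bound holds for a piece of Type I.

If the cover has $N$ elements, then $\sum_V\|\zeta_Vv'\|_\alpha\le N^{1-1/\alpha}\|v\|_*$. Fix $\alpha$ so that $N^{1-1/\alpha}\le2$. Since $\alpha>1$, for every $\xi>0$ we have $\|v\|_\infty\le\xi\|v\|_*+C_\xi\|v\|_1$. Hence, for a small $\epsilon>0$,
$$\sum_je^{\epsilon j}\|R_jv\|_*\le\|v\|_*+C\|v\|_1. \tag{8}$$

*Step 2: a drift inequality.* Consider sequences $w=(w_l)_{l\ge0}$ of nonnegative functions with total mass one. The entry $w_l$ represents mass that will return in $l$ steps. Define
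$$(\mathcal Mw)_l=w_{l+1}+R_{l+1}w_0,\qquad\mathcal N(w)=\sum_le^{\epsilon l}\|w_l\|_*,\qquad\Pi_kw=\sum_{l\le k}L^{k-l}w_l .$$
The operator $\mathcal M$ preserves mass, and (8) gives $\mathcal N(\mathcal Mw)\le e^{-\epsilon}\mathcal N(w)+C$. Let $\mathcal W_B=\{w:\mathcal N(w)\le B\}$. For large $B$ and some $j_0$, we have $\mathcal M\mathcal W_B\subset\mathcal W_B$ and $\mathcal M^{j_0}\mathcal W_B\subset\mathcal W_{B/2}$. Moreover,
$$\Pi_{k+1}w-\Pi_k\mathcal Mw=Q_{k+1}w_0\ge0,\qquad\|Q_{k+1}w_0\|_1\lesssim e^{-\epsilon k}\|w_0\|_* . \tag{9}$$

*Step 3: coupling.* Let $w\in\mathcal W_{B/2}$. Some entry $w_l$, with $l$ at most a constant $l_0$, has mass bounded below. This entry has bounded Hölder norm. It is therefore bounded below on one of a fixed finite family of subintervals of $I_{T_0}$, provided $\delta_0$ is small.

By Condition 3 there is $j_1>l_0$ such that the interior of each of these intervals contains a $T_0$-preimage of $c$ of each order $j_1-l$, $l\le l_0$. The corresponding derivatives are nonzero. Hence a fixed small neighborhood of the critical point has diffeomorphic pullbacks along all these branches. The pullbacks persist for $T\in\mathcal T$ after reducing $\delta_0$.

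Fix a smooth probability density $\varrho$ on that neighborhood. We obtain a density $u$ with $\|u\|_*\lesssim1$, $u\lesssim w_l$ and $L^{j_1-l}u=\varrho$. Subtract $\beta u$ from $w_l$, where $\beta>0$ is a small constant, and renormalize. This gives $\widetilde w\in\mathcal W_B$ with
$$\Pi_kw=\beta L^{k-j_1}\varrho+(1-\beta)\Pi_k\widetilde w\qquad(k\ge j_1).$$
Let $e_k$ be the $L_1$-diameter of $\Pi_k\mathcal W_B$. By (9),
$$e_{k+j_0}\le(1-\beta)e_k+Ce^{-\epsilon k}\qquad(k\ge j_1),$$
so $e_k$ decays exponentially.

For $w=(g,0,0,\dots)$ we have $\Pi_kw=L^kg$. Comparing $w$ with $\mathcal Mw$ shows that $L^kg$ converges exponentially to an invariant density $f_T$, which is independent of $g$. A general function with $\|g\|_*\le1$ is a bounded linear combination of probability densities of bounded norm. So linearity gives the asserted estimate. Uniqueness follows because Lipschitz functions are dense in $L_1$.

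*Step 4: positivity.* Step 3 and (9) give $f_T\ge\beta\varrho$. Let $H$ be an interval on which $\varrho\gtrsim1$, and choose $j$ with $T_0^jH=I_{T_0}$. For $T$ close to $T_0$, the interval $T^jH$ contains $c$ and a point near $c_1$. Hence $T^{j+1}H\supset[c,c_1]$ and $T^{j+2}H=I_T$. Since $T'$ is bounded, $f_T\gtrsim1$ on $I_T$. ∎

From now on, $U_k$ denotes the largest of the intervals $U_k$ attached to the Type II elements of the cover. Let $g$ be a density with $\operatorname{Lip}(g)\lesssim1$, and put $v_i=(\mathcal M^i(g,0,\dots))_0$. Then $\|v_i\|_*\lesssim1$, and (9) gives $L^jg=\sum_{k\le j}Q_kv_{j-k}$. By the description of $Q_k$, each $L^jg$ has the form
$$v+\sum_{k\ge1}L^ku_k,\qquad\|v\|_*\lesssim1,\quad\operatorname{Var}(u_k)\lesssim1,\quad\operatorname{supp}u_k\subset U_k. \tag{10}$$
For a general Lipschitz $g$, the bounds are multiplied by $\operatorname{Lip}(g)$. By Helly's theorem and a diagonal argument, $f_T$ also has the form (10).

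The term $L^ku_k$ has mass $O(d_k\lambda^{-k/2})$ and is supported at distance at least $d_k/2$ from $c$. If $d_k\le2\rho$, then $k\ge\gamma\log(1/\rho)$ by (5). Since $v$ is Hölder continuous, the decomposition of $f_T$ satisfies
$$\int_{|x-c|\le\rho}|f_T(x)-v(c)|\,dx\lesssim\rho^{1+\gamma},\qquad v(c)\asymp1. \tag{11}$$

### 5.3 The Oracle Inequality

Let $F$ be a $C^2$ diffeomorphism on an interval carrying a function $u$ of bounded variation. Let $E$ be Lipschitz with $|E'|\le|F'|/2$. We claim that
$$\|(F+E)_*u-F_*u\|_1\lesssim\int|E|\,\big|d(u/F')\big|+\int|E'u/F'|. \tag{12}$$
A change of variables reduces this to $F=\mathrm{id}$. Extend $E$ by constants and put $\Phi=\mathrm{id}+E$. The left side is then
$$\|u-(u\circ\Phi)\Phi'\|_1\le\|uE'\|_1+\tfrac32\|u\circ\Phi-u\|_1.$$
If $z$ lies between $y$ and $\Phi(y)$, then $|y-z|\le2|E(z)|$. Fubini's theorem gives $\|u\circ\Phi-u\|_1\le4\int|E|\,|du|$, which proves (12).

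**Lemma 11.** *Let $U\subset[0,1]$ be an interval containing $c$, on which $|F'(x)|\asymp D|x-c|$ and $|F''|\lesssim D$. Let $u$ be supported in $U$ with $\operatorname{Var}(u)\le1$, and let $E$ be Lipschitz on $U$. Then*
$$\|(F+E)_*u-F_*u\|_1\lesssim\Big(\frac{|E(c)|}D\Big)^{1/2}+\begin{cases}\varepsilon|U|&\text{if }|E'(x)|\le\varepsilon D|x-c|,\\[2pt] \varepsilon\log(2+1/\varepsilon)&\text{if }D=1\text{ and }|E'|\le\varepsilon .\end{cases}$$

*Proof.* The left side is at most $2|U|$, so we may assume that $\varepsilon$ is small. Remove the part of $u$ on $\{|x-c|\le\rho\}$, at a cost $O(\rho)$. In the second case take $\rho\ge C\varepsilon$. Then (12) applies on each remaining side, where
$$|d(u/F')|\lesssim\frac{|du|}{D|x-c|}+\frac{dx}{D|x-c|^2}.$$
In the first case the total cost is at most a constant times $\rho+|E(c)|/(D\rho)+\varepsilon|U|$. In the second it is at most a constant times $\rho+|E(c)|/\rho+\varepsilon\log(2+1/\rho)$. Optimizing over $\rho$ proves the lemma. ∎

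*Proof of Theorem 2.* Put $e=S-T$. We have
$$S^J_*g-L^Jg=\sum_{j<J}S_*^{J-1-j}(S_*-L)L^jg,$$
and $S_*$ does not increase the total variation norm. So it suffices to bound $S_*-L$ on functions of the form (10).

For the term $v$, apply the second case of Lemma 11 with $F=T$. This gives $|e(c)|^{1/2}+\varepsilon\log(2+1/\varepsilon)$.

For the term $L^ku_k$, take $F=T^{k+1}$, $D=D_{k+1}$ and $E=e\circ T^k$ on $U_k$. By Lemma 9 and (5), $|E'(x)|\lesssim(\varepsilon/d_k)D_{k+1}|x-c|$. Since $|U_k|\lesssim d_k\lambda^{-k/2}$, the first case of Lemma 11 gives
$$\|(S_*-L)L^ku_k\|_1\lesssim\big(|e(c_k)|/D_{k+1}\big)^{1/2}+\varepsilon\lambda^{-k/2}. \tag{13}$$
Summing over $k$ completes the proof. ∎

Applying the one-step bound to $f_T$ with $S=T+s$ yields
$$\|f_T(\cdot+s)-f_T\|_1\lesssim|s|^{1/2}. \tag{14}$$
In particular, intervals of length $s$ have $\mu_T$-measure $O(\sqrt s)$. Hence $\mathbf 1_Hf_T$ also satisfies (14), uniformly over intervals $H$.

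Let $g$ be any function on $I_T$ that satisfies (14). Cut it off near the endpoints and mollify it at scale $s$. This changes it by $O(\sqrt s)$ in $L_1$ and gives Lipschitz constant $O(s^{-2})$. Taking $s=\theta^{j/4}$ in Theorem 1, and then enlarging $\theta<1$, we get
$$\Big\|L^jg-f_T\int g\Big\|_1\lesssim\theta^j. \tag{15}$$

### 5.4 The Upper Bounds

*Proof of Proposition 3.* Let $m=\lceil C\log n\rceil$ be such that $\theta^m\le n^{-r-3}$. Let $H\subset I_T$ be an interval that every orbit visits at most $N$ times in $m$ consecutive steps. Denote by $P_j$ the probability of avoiding $H$ for $j$ consecutive steps.

By stationarity, $P_j-P_{j+2m}$ is the probability of a visit before time $2m$ and no visit during the next $j$ steps. Counting only the visits before time $m$ and using (15), we find
$$P_j-P_{j+2m}\ge\frac mN\big(\mu_T(H)P_j-C\theta^m\big).$$
Iterating, and using $f_T\gtrsim1$, gives
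$$P_{\lfloor n/2\rfloor}\lesssim\exp(-\gamma n|H|/N)+n^{-r-1}. \tag{16}$$
We may always take $N=m$. If $H$ lies within $n^{-1/2}$ of $c$, then (5) shows that visits are at least $\gamma\log n$ steps apart. In that case we may take $N\lesssim1$.

Put $h=(\log n)^3/n$. Let $\mathcal G$ be the event that every subinterval of $I_T$ of length $h$ is visited before time $n/2$. By (16) and a union bound, it has probability $1-O(n^{-r})$.

Write $e=\widehat T-T$. Suppose that a point and the $q+1$ nodes of its polynomial piece lie in an interval of length $R$. By Rolle's theorem, each derivative of the interpolation error up to order $q$ vanishes somewhere in that interval. The $q$-th derivative is $(r-q)$-Hölder. Hence $|e|\lesssim R^r$ and $|e'|\lesssim R^{r-1}$ at the point.

On $\mathcal G$, the Lipschitz term in $\mathfrak d(\widehat T,T)$ is therefore $O(h^{r-1}\log n)=o(n^{-r/2})$, since $r>2$.

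On $\mathcal G$ there is also an $x_i$ with $i<n/2$ within $h$ of $c$. For $1\le k\le\log n$, the node $x_{i+k}$ is then within $C^kh^2$ of $c_k$. Since $e$ vanishes at nodes, $|e(c_k)|\lesssim h^r\min(1,C^kh)$ for all $k\ge1$. The terms with $k\ge1$ thus contribute $O(h^{r/2+\gamma})=o(n^{-r/2})$.

It remains to treat $k=0$. Let $R$ be the least radius such that both $[c-R,c]$ and $[c,c+R]$ contain $q+1$ nodes. Then $|e(c)|\lesssim R^r$, and $R\lesssim h$ on $\mathcal G$. Applying (16) with $N\lesssim1$ to $2q+2$ intervals gives
$$\mathbb P(R>s/n)\lesssim e^{-\gamma s}+n^{-r-1}\qquad(s\le\sqrt n).$$
Hence $\mathbb E_T[R^{r/2}\mathbf 1_{\mathcal G}]\lesssim n^{-r/2}$. ∎

Inequality (4) follows from (3), Theorems 1 and 2, and Proposition 3, because the loss is at most $2$ outside $\mathcal G$. Taking $J=\lceil C\log n\rceil$ proves the upper bounds in Theorems 4 and 5.

For Part 1 of Theorem 6, interpolation between $C^0$ and $C^r$ gives $\operatorname{Lip}(S-T)\lesssim\varepsilon^{1-1/r}$. Thus $\mathfrak d(S,T)\lesssim\sqrt\varepsilon$. Choose $g$ supported in both cores, and apply Theorems 1 and 2 with $J=\lceil C\log(1/\varepsilon)\rceil$.

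### 5.5 Perturbations with Uniform Constants

From now on, $T$, $L$, $c_k$ and $D_k$ refer to $T_0$. We extend $T$ to a $C^r$ function near $[0,1]$. In this subsection, the cover and $\eta$ are those built from $(b_*,\lambda_*)$.

**Lemma 12.** *Fix a periodic point $y_*\in I_T$ outside the critical orbit. There is $\eta'>0$ with the following property. Every interval $H\subset I_T$ of length $s$ contains a point $x$ such that $T^Mx=y_*$ for some $M\lesssim\log(e/s)$, and*
$$|(T^k)'(x)|\gtrsim se^{\eta'k}\quad(k\ge0),\qquad A_{M+1}(x)\lesssim s^{-1}\log^C(e/s).$$

*Proof.* Let $s_1$ be a small constant, less than the Lebesgue number of the cover. Starting from $H_0=H$, we construct $H_{j+1}$ as long as $|H_j|<s_1$. Choose $V\supset H_j$.

If $V$ has Type I, put $H_{j+1}=T^mH_j$ and $\sigma_j=1$.

If $V$ has Type II, put $H'=T^mH_j$. If $\operatorname{dist}(H',c)<|H'|$, replace $H'$ by its quarter farthest from $c$; we call this a cut. Now $\sigma_j:=\operatorname{dist}(H',c)\ge|H'|\gtrsim|H_j|$. Let $p$ be the first index with $\rho_p\le\sigma_j$, and put $H_{j+1}=T^pH'$. By Lemma 9 and the choice of $G$, this step expands derivatives and lengths by at least $4e^{\eta p}$, even after a cut. Since $\sigma_j\ge C^{-p}$, we also have $e^{\eta p}\ge\sigma_j^{-\gamma}$.

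Lengths grow exponentially in the elapsed time, so the construction stops after time $O(\log(e/s))$. By Condition 3, the last interval contains a member of a fixed finite set of preimages of $y_*$. Their orbits avoid $c$. Pull this point back to obtain $x\in H$.

Let $m_j$ be the time at which step $j$ begins, and put $a_j=|(T^{m_j})'(x)|$. Then $a_j\ge e^{\eta'm_j}$ for a small $\eta'>0$. During the first $m_V$ iterates of step $j$, the derivative is comparable to $a_j$. After $i$ further iterates in a Type II step, it is comparable to $a_j\sigma_jD_i\gtrsim a_js\lambda_*^i$. Since $y_*$ is repelling, the first estimate follows after reducing $\eta'$.

By Lemma 9, step $j$ contributes $O(a_j/\sigma_j)=O(a_j/|H_j|)$ to $A_{M+1}(x)$. In this step the quotient $a_j/|H_j|$ grows by a factor at most $\exp(C|H_j|/\sigma_j)$, times a constant if there is a cut.

Call a step deep if $\sigma_j\le|H_j|^{1/2}$. Every step with a cut is deep when $s_1$ is small. In a deep step $|H_{j+1}|\ge|H_j|^{1-\gamma}$, so there are $O(1+\log\log(e/s))$ deep steps. Each multiplies the quotient by a bounded factor. The other steps together multiply it by at most $\exp(C\sum_j|H_j|^{1/2})\lesssim1$.

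Hence $a_j/|H_j|\lesssim s^{-1}\log^C(e/s)$ for all $j$. Summing over the steps and the final bounded stretch proves the second estimate. ∎

Fix $r'\ge r$. For a small $\sigma>0$ put
$$\Delta=\delta'\sigma^{r'},\qquad\ell=\log(1/\Delta),\qquad T_t(x)=T(x)-t\chi\Big(\frac{x-c}\sigma\Big)\quad(0\le t\le2\Delta).$$
The constant $\delta'>0$ is chosen so that $\|T_t-T\|_{C^r}\le\delta$. Below, the exponents $\gamma$ may depend on $r'$.

We have $T_t'=T'(1+O(\Delta/\sigma^2))=T'(1+O(\Delta^\gamma))$. So $T_t$ has the single critical point $c$, with critical value $c_1-t$. Its core is contained in $I_T$ and is invariant. Invariance follows by continuity if $c_3>c_2$. If $c_3=c_2$, it follows from $T'(c_2)>1$. Thus $T_t$ is unimodal.

**Lemma 13.** *There are $b_0>0$ and $\lambda_0>1$, depending only on $T_0$, such that the following holds for small $\sigma$. For every $\tau\in[\Delta/2,\Delta]$ there is $t=\tau+O(\Delta^{1+\gamma})$ for which $T_t$ satisfies $\mathrm{CE}(b_0,\lambda_0)$.*

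*Proof.* We first find a suitable orbit of $T$, and then shadow it by the critical orbit of $T_t$.

*Step 1: the orbit.* Let $p$ be the first index with $\sqrt\Delta D_p\ge e^{\eta p}$. Then $p\asymp\ell$ and $\sqrt\Delta D_p\asymp e^{\eta p}$. Fix $\gamma_0>0$ with $e^{\eta p}\ge\Delta^{-2\gamma_0}$. As in (6), $\Delta A_{p-1}(c_1)=o(1)$. So Lemma 8 applies on $[c_1-2\Delta,c_1]$ up to time $p-1$.

Let $Y$ be the interval of length $\Delta^{1+\gamma_0}$ centered at $c_1-\tau$. Its image $T^{p-1}Y$ has length
$$s\asymp\Delta^{1+\gamma_0}D_p\gtrsim\Delta^{1/2-\gamma_0}.$$
By Condition 3 there are infinitely many periodic orbits, so we can fix $y_*$ as in Lemma 12. Apply that lemma to $T^{p-1}Y$ and pull the resulting point back to $y_1\in Y$. Write $y_k=T^{k-1}y_1$ and $E_k=|(T^{k-1})'(y_1)|$. Then $y_M=y_*$ for some $M\lesssim\ell$.

For $k\le p$ we have $E_k\asymp D_k$. For $k\ge0$,
$$E_{p+k}\gtrsim D_pse^{\eta'k}\asymp\Delta^{\gamma_0}e^{2\eta p+\eta'k}\ge e^{\eta p+\eta'k}.$$
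Therefore $E_k\ge2b_0\lambda_0^k$ for all $k$, with $b_0\le b_*$ and $1<\lambda_0\le\lambda_*$ depending only on $T_0$.

*Step 2: shadowing.* By (5) there is $k_0\asymp\ell$, with $k_0\le p$, such that $|y_k-c|>2\sigma$ for $k<k_0$. Put
$$\Sigma_k=\sum_{i\ge\max(k,k_0)}\frac1{E_{i+1}}.$$
Then $\Sigma_k\lesssim\Delta^\gamma$ for all $k$, and $\Sigma_k\lesssim1/(D_ps)$ for $k\ge p$. We claim that
$$\frac{\Delta E_k\Sigma_k}{|y_k-c|}\lesssim\Delta^\gamma\qquad(k\le M). \tag{17}$$
For $k<p$, this follows from $\Delta A_{p-1}(c_1)\lesssim1$. For $k\ge p$, Lemma 12 bounds the left side by $C\Delta s^{-2}\ell^C\lesssim\Delta^{\gamma_0}$.

By (17) there is $\xi=O(\Delta^\gamma)$ such that $|T_t'(y)/T'(y_k)-1|\le\xi$ whenever $|y-y_k|\le4\Delta E_k\Sigma_k$. Let $W_k$ be the interval with center $y_k$ and radius $4\Delta E_k\Sigma_k(1-\xi)^k$. We have $(1-\xi)^M\ge\frac12$, and
$$|T_t(y_k)-y_{k+1}|\le2\Delta\mathbf 1_{k\ge k_0},\qquad E_{k+1}\Sigma_k=E_{k+1}\Sigma_{k+1}+\mathbf 1_{k\ge k_0}.$$
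It follows that $T_tW_k\supset W_{k+1}$ for all $k<M$ and $t\in[0,2\Delta]$.

Pulling $y_*$ back along these branches gives a point $y(t)\in W_1$ that depends continuously on $t$. Since $|y(t)-y_1|\lesssim\Delta^{1+\gamma}$, the intermediate value theorem gives $t=\tau+O(\Delta^{1+\gamma})$ with $y(t)=c_1-t$.

For this $t$, the derivatives along the critical orbit of $T_t$ equal $E_k(1+O(M\xi))$ up to time $M$. Afterwards the critical orbit follows the orbit of $y_*$, near which $T_t=T$. This proves $\mathrm{CE}(b_0,\lambda_0)$. ∎

### 5.6 The Lower Bounds

Let $b\le b_0$ and $\lambda\le\lambda_0$. We call $t\in[0,2\Delta]$ *admissible* if $T_t\in\mathcal T$, and we then write $f_t=f_{T_t}$. Define
$$g_t(x)=(c_1-t-x)^{-1/2}\,\mathbf 1_{[c_2,\,c_1-t)}(x).$$

**Lemma 14.** *There is $a>0$ such that, for all admissible $t$,*
$$\|f_t-Lf_t-a(g_t-g_0)\|_1\lesssim\Delta^{1/2+\gamma}.$$

*Proof.* We have $f_t-Lf_t=((T_t)_*-L)f_t$. Decompose $f_t$ as in (10) with respect to the map $T_t$, and denote its first term by $v_t$. Note that $\operatorname{Lip}(T_t-T)\lesssim\Delta/\sigma\lesssim\Delta^{1/2+\gamma}$.

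By (5), the critical orbit of $T_t$ does not return to $[c-2\sigma,c+2\sigma]$ before time $\gamma\ell$. So (13), applied with the roles of $(T,S)$ played by $(T_t,T)$, shows that the terms with $k\ge1$ contribute $O(\Delta^{1/2+\gamma})$.

The part of $v_t$ outside $[c-2\sigma,c+2\sigma]$ contributes nothing. By (12), the part on $\{\sigma\le|x-c|\le2\sigma\}$ contributes $O(\Delta/\sigma)$.

On $B=[c-\sigma,c+\sigma]$ we have $T_t=T-t$. Put
$$\omega(x)=\frac{|T'(x)|}{2\sqrt{c_1-Tx}},\qquad\omega(c)=\sqrt{|T''(c)|/2},\qquad a_t=\frac{v_t(c)}{\omega(c)}.$$
Since $T''$ is Hölder continuous, $|\omega'(x)|\lesssim|x-c|^{\gamma-1}$. Together with $\|v_t\|_*\lesssim1$, this gives $\operatorname{Var}((v_t-a_t\omega)\mathbf 1_B)\lesssim\sigma^\gamma$. By Lemma 11, this difference contributes $O(\sigma^\gamma\sqrt\Delta)$.

Each side of $c$ pushes $\omega$ forward exactly to $g_0/2$. Hence $L(\omega\mathbf 1_B)-g_0$ vanishes within $\gamma\sigma^2$ of $c_1$ and has variation $O(1/\sigma)$. The contribution of $a_t\omega\mathbf 1_B$ is therefore $a_t(g_t-g_0)$, up to an error $O(\Delta/\sigma)$.

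Finally, apply (11) with $\rho=\Delta^{1/4}$ and use Part 1 of Theorem 6. This gives
$$|a_t-a_0|\lesssim\rho^\gamma+\|f_t-f_0\|_1/\rho\lesssim\Delta^\gamma.$$
Since $\|g_t-g_0\|_1\lesssim\sqrt\Delta$, the lemma holds with $a=a_0$. ∎

Thus the response to the perturbation is a half-integral in $t$, and the next lemma inverts it. Put $Y_0=[c_1-0.8\Delta,\,c_1-0.7\Delta]$.

**Lemma 15.** *Let $y_0\in Y_0$ and $s\le\Delta/10$. Let $w\in C^1$ be supported in $[y_0-s,y_0+s]$, with $\int w=0$ and $|w'|\lesssim s^{-2}$. Let $\|\varphi\|_\infty\lesssim1$, $N\lesssim\ell$ and $\psi=\sum_{k<N}\varphi\circ T^k$. Then there are admissible $t,t'$ with*
$$\Big|\int(\varphi-\varphi\circ T^N)(f_t-f_{t'})\Big|\ge\gamma\sqrt s\,\Big(\Big|\int\psi w\Big|-\frac{CNs}\Delta\Big)-C\Delta^{1/2+\gamma}.$$

*Proof.* Extend $\psi$ by zero outside $I_T$, and define
$$\Psi(y)=\int_{-\infty}^y\frac{\psi(x)}{\sqrt{y-x}}\,dx,\qquad\widetilde w(y)=-\frac1\pi\int_y^\infty\frac{w'(z)}{\sqrt{z-y}}\,dz .$$
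Then $|\Psi(y)-\Psi(y')|\lesssim N|y-y'|^{1/2}$. The identity $\int_x^z((y-x)(z-y))^{-1/2}dy=\pi$ gives $\int\Psi\widetilde w=\int\psi w$.

The function $\widetilde w$ is the derivative of a function that vanishes at $\pm\infty$, so $\int\widetilde w=0$. Since $\int w'=\int zw'(z)\,dz=0$, Taylor's formula gives $|\widetilde w(y)|\lesssim s(s+|y-y_0|)^{-5/2}$.

Let $\Omega$ be the oscillation of $\Psi$ on $[c_1-\Delta,c_1-\Delta/2]$. Splitting the integral at the endpoints of this interval, we get
$$\Big|\int\psi w\Big|=\Big|\int(\Psi-\Psi(y_0))\widetilde w\Big|\lesssim\frac\Omega{\sqrt s}+\frac{Ns}\Delta .$$
By Lemma 13 there are admissible $t,t'$ with $|\Psi(c_1-t)-\Psi(c_1-t')|\ge\Omega-C\Delta^{1/2+\gamma}$. By Lemma 14,
$$\int(\varphi-\varphi\circ T^N)f_t=\int\psi\,(f_t-Lf_t)=a\big(\Psi(c_1-t)-\Psi(c_1)\big)+O(\Delta^{1/2+\gamma}).$$
The same holds for $t'$, and the assertion follows. ∎

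The factor $\log n$ comes from the following lemma.

**Lemma 16.** *There are $\gamma_1,\xi_0>0$ with the following property. If $0<\xi\le\xi_0$ and $\Delta$ is small, then $Y_0$ contains an interval $W$ of length $2\xi\Delta$ whose first $N=\lfloor\gamma_1\ell\rfloor$ iterates are pairwise disjoint. Each $T^k$ with $k<N$ is injective on $W$.*

*Proof.* Let $N_1=C_1N$. We first choose the integer $C_1\ge4$ large, and then $\gamma_1$ so small that each factor $C^{N_1}$ below is at most $\Delta^{-1/10}$. By (5) and Lemma 8, the iterates of $[c_1-\Delta,c_1]$ up to time $N_1$ avoid $c$ and have distortion $1+o(1)$.

Suppose that $W\subset Y_0$ has length $2\xi\Delta$, and that $T^kW\cap T^lW\ne\emptyset$ for some $k<l<N$. Put $P=l-k$ and $\Lambda=D_{l+1}/D_{k+1}$. For $k<i\le N_1$ we then have
$$|c_{i+P}-c_i|\le C^{N_1}\Delta\le\Delta^{1/2}d_i.$$
So the numbers $|T'(c_i)|$ are $P$-periodic in this range up to relative errors $O(\Delta^{1/2})$. Choose $j$ with $N_1/2\le jP\le N_1-N$. Then
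$$b_*\lambda_*^{jP}\le D_{k+1+jP}\le2D_{k+1}\Lambda^j\le2C^N\Lambda^j .$$
If $C_1$ is large, this gives $\Lambda\ge\lambda_*^{1/2}$.

Hence $|(T^l-T^k)'|\gtrsim D_{l+1}$ on $[c_1-\Delta,c_1]$. At some point of $W$ we have $|T^l-T^k|\le|T^kW|\lesssim D_{l+1}|W|$. So there is a point $z$ within $C|W|$ of $W$ with $T^lz=T^kz$.

Now take two intervals of length $2\xi\Delta$ at the opposite ends of $Y_0$. If neither has disjoint iterates and $\xi_0$ is small, we obtain two distinct points $z,z'$ of this kind. Their itineraries, which record the side of $c$ visited, have preperiods and periods less than $N$. The itineraries agree for $N_1$ steps. Two periodic sequences that agree on a window as long as the sum of their periods are equal, so the itineraries agree forever. Then no iterate of $[z,z']$ contains $c$, which contradicts Condition 3. ∎

**Proposition 17.** *Let $\sigma$ be small.*

1. *There are admissible $t,t'$ with $\|f_t-f_{t'}\|_1\gtrsim\Delta^{1/2}\ell$.*
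2. *If $\varphi$ is nondegenerate, there are admissible $t,t'$ with $|\int\varphi\,(f_t-f_{t'})|\gtrsim\Delta^{1/2}\ell^{-C}$.*

*Proof.* For Part 1, take $W$ and $N$ from Lemma 16. Let $w$ be a fixed smooth profile of mean zero, rescaled to $W$ so that $\|w\|_1=1$. Let $\varphi$ be the sign of $\sum_{k<N}L^kw$. The summands have norm one and disjoint supports, so $\int\psi w=N$. Apply Lemma 15 with $s=\xi\Delta$, where $\xi$ is a sufficiently small constant. It gives $2\|f_t-f_{t'}\|_1\gtrsim N\sqrt\Delta$.

For Part 2, we may assume that $\int\varphi f_0=0$. Let $y_*$ be a point of the periodic orbit in the definition of nondegeneracy, with period $P$. Put
$$\Lambda=|(T^P)'(y_*)|>1,\qquad\Gamma=\sum_{i<P}\varphi(T^iy_*)\ne0.$$
By Lemma 12 there are $y_0\in Y_0$ and $M\lesssim\ell$ with $T^My_0=y_*$ and $A_{M+P}(y_0)\lesssim\Delta^{-1}\ell^{C_2}$. Set $s=\Delta\ell^{-C_2-3}$. By Lemma 8, the first $M+P$ iterates of $[y_0-s,y_0+s]$ have distortion $1+O(\ell^{-3})$ and total length $O(\ell^{-3})$.

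Fix a smooth even probability density on $[-1,1]$. Let $w_0$ and $w_1$ be its copies centered at $y_0$, at scales $s$ and $s/\Lambda$. Both $L^Mw_0$ and $L^{M+P}w_1$ are within $O(\ell^{-3})$ in $L_1$ of the copy centered at $y_*$ at scale $s|(T^M)'(y_0)|$.

Let $N=\lceil C\ell\rceil$ with $C$ large, and $\psi=\sum_{k<N}\varphi\circ T^k$. Since $\varphi$ is Lipschitz,
$$\int\psi\,(w_1-w_0)=\sum_{k<M+P}\varphi(T^ky_0)-\sum_{k<M}\varphi(T^ky_0)-\sum_{k=N-P}^{N-1}\int\varphi\,L^kw_0+O(\ell^{-2}).$$
By Theorem 1, the last sum is $O(\theta^Ns^{-2})=o(1)$. So the integral equals $\Gamma+o(1)$.

Apply Lemma 15 with $w=w_1-w_0$, noting that $Ns/\Delta=o(1)$. It gives admissible $t,t'$ with
$$\Big|\int(\varphi-\varphi\circ T^N)(f_t-f_{t'})\Big|\gtrsim\sqrt s.$$
The densities $f_t$ and $f_{t'}$ are supported in $I_T$ and satisfy (14). By (15), the term containing $\varphi\circ T^N$ is $O(\theta^N)=o(\sqrt s)$. This proves Part 2. ∎

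*Proof of the lower bounds in Theorems 4 and 5.* Take $r'=r$ and $\sigma=\gamma/n$, so that $\Delta\asymp n^{-r}$. For admissible $t,t'$, the two orbits of a given initial point coincide until they enter $[c-2\sigma,c+2\sigma]$. By (11), stationarity and Part 1 of Theorem 6, the total variation distance between the two laws of $(x_0,\dots,x_n)$ is at most
$$\|f_t-f_{t'}\|_1+Cn\sigma\le\tfrac12,$$
provided $\gamma$ is small and $n$ is large.

The two laws thus have a common part of mass at least $\frac12$. By the triangle inequality, the two risks of any estimator add up to at least half the distance between the two targets. Proposition 17 now gives both lower bounds. ∎

*Proof of Parts 2 and 3 of Theorem 6.* In each part of Proposition 17, one of $T_t,T_{t'}$ differs from $T_0$ by at least half the stated amount. Taking $r'=r$ and $\Delta=\varepsilon/2$ proves Part 2.

For Part 3, note that $\|T_t-T_0\|_{C^r}\lesssim\Delta^{1-r/r'}$, while the mean of $\varphi$ changes by at least a constant times $\Delta^{1/2}\ell^{-C}$. Since $r'$ can be arbitrarily large, no exponent above $1/2$ is possible. ∎

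## 6. Conclusion

We determined how accurately one exact orbit reveals the invariant density of a chaotic unimodal map. Near every mixing Collet–Eckmann map, the minimax risk under $L_1$-norm is of order $n^{-r/2}\log n$. It is governed by the uncertainty in the critical value, which is passed on to logarithmically many poles. The same mechanism fixes the optimal exponent for observables and the sharp modulus of statistical stability. We have not determined the power of the logarithm in Theorem 5. Adaptation to unknown $r$ and maps with several critical points are also left open.
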